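# Tight budget overhead for misinformation restriction in the linear threshold model

Claude

*Autonomous unpublished manuscript*

**Abstract** In misinformation restriction, a rumor spreads for $d$ steps through a directed network of $n$ users under the linear threshold model. We remove users of bounded total cost in order to save as many as possible. Standard covering algorithms save a $1-\delta$ fraction of the optimum, less one user, if the budget is multiplied by $O(\min\{d,\log(1/\delta),\log n\})$. We prove that, for general node costs, this factor is optimal up to an absolute constant, unless NP has randomized quasi-polynomial-time algorithms. In particular, matching the optimum takes $\Theta(\log n)$ times the budget, even with one source and no deadline. The usual reductions from set cover fail here, because an influence path forgets its history at every node. We restore this memory with an equality test built from directed cycles, and we construct hard instances whose paths have inverse-polynomial probability. Under the same assumption, we obtain a tight $\Omega(\log n)$ bound for seed selection with unit costs.

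**Keywords** Hardness of approximation · Social networks · Misinformation · Linear threshold model

## 1 Introduction

A social network can limit a rumor by suspending or monitoring accounts. Each intervention has a cost, and the rumor does its harm within a limited time. Pham et al. (2018) modeled both constraints in the *Maximizing Misinformation Restriction* (MMR) problem. They proved that it is NP-hard and that its objective is monotone and submodular under the linear threshold (LT) model. A greedy algorithm therefore saves a constant fraction of the users saved by an optimal solution.

An operator who is not content with a constant fraction has to spend more. How much more is needed to do as well as the optimum? Greedy covering needs a factor $O(\log n)$. This analysis uses only submodularity, and there are reasons to hope that the LT model allows better. Without a deadline, stopping the rumor entirely is a minimum cut problem. Moreover, LT influence travels along the paths of a memoryless random walk. If the elements of a set cover instance are encoded as paths, then two paths through a common node can be spliced into a third, which a set cover need not meet.

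We show that the LT model nevertheless allows no asymptotic improvement. Our contributions are as follows.

- For MMR with general node costs, coming within $\delta n+1$ of the optimum requires a budget overhead of $\Omega(\min\{d,\log(1/\delta),\log n\})$, unless NP has randomized quasi-polynomial-time algorithms (Theorem 1). The deadline and the accuracy may be any efficiently computable functions of $n$. Known covering algorithms match this bound (Theorem 2).
- We give an LT network that tests whether two distant parts of an influence path carry the same label. Combined with an expander of large girth, it can test any property of $O(\log n)$ bits written along the path.
- Under the same assumption, matching the spread of the best $k$ seeds in the LT model requires $\Omega(k\log n)$ seeds, even up to an additive error of $\sqrt n$ (Theorem 3).

### 1.1 Related work

Kempe et al. (2003) introduced the live-edge form of the LT model. Kimura et al. (2008) studied edge removal in this model, and Khalil et al. (2014) proved that the spread is supermodular in the removed edges. Pham et al. (2018) treated node removal with costs and a deadline. Pham et al. (2019) asked for the fewest removals that achieve a given reduction. Goyal et al. (2013) studied the corresponding question for seeds. The greedy guarantees for these covering problems are logarithmic, following Wolsey (1982).

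The lower bounds that we know for these LT problems concern constant factors. Nguyen et al. (2017) and Medya et al. (2019) state such bounds for related removal problems. Schoenebeck and Tao (2020) prove that LT influence maximization is APX-hard. The closest result is due to Lee (2017): under the Unique Games Conjecture, length-bounded vertex cut with a fixed bound $d$ is hard to approximate within $\Omega(d)$. Attaching many followers to the sink transfers this to MMR with fixed $d$ and $\delta=0$. It does not give the logarithmic dependence on $n$ or $\delta$.

Our proof borrows several ideas. Partition systems come from the hardness of set cover (Lund and Yannakakis 1994; Feige 1998). Decoding a biased long code through sets with small intersection comes from Dinur and Safra (2005) and Dinur et al. (2005). Our probabilistic version of that step uses a sequential coupling in the manner of Marton (1986). Attaching labels to nodes so that only intended paths join a terminal pair is due to Andrews and Zhang (2006) and Chuzhoy and Khanna (2009). Passing information between disjoint directed paths goes back to Fortune et al. (1980).

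The additional difficulty here is probability. An unblocked path matters only if the rumor is reasonably likely to take it. For a gap of order $\Lambda$, we need size $2^{O(\Lambda)}$ and unblocked paths of total probability $2^{-O(\Lambda)}$ at the same time.

### 1.2 Organization

Section 2 defines the model and the problem. Section 3 proves the lower bound, and Sect. 4 gives the matching algorithms. Section 5 treats seed selection, and Sect. 6 concludes. One probabilistic lemma is proved in the Appendix.

## 2 Model and problem definitions

Table 1 lists the main symbols. The base of $\log$ is 2.

**Table 1** Table of symbols

| Notation | Description |
|---|---|
| $n,\ S,\ d$ | Number of nodes, set of sources, deadline |
| $c(A),\ L$ | Cost of a node set $A$, budget |
| $h(A)$ | Expected number of nodes saved by removing $A$ |
| $\beta,\ \delta$ | Budget overhead, accuracy |
| $\varphi,\ N$ | A 3CNF formula, its size |
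| $\Lambda$ | Order of the gap produced by the reduction |
| $\mathrm{esc}(B)$ | Probability of the accepted runs of an automaton that avoid $B$ |

### 2.1 Diffusion model

An LT network is a directed graph with weights $w(u,v)\ge0$ such that $\sum_u w(u,v)\le1$ for every $v$. Each node has an independent uniform threshold in $[0,1]$. The sources are active at time 0. Any other node becomes active one step after the weight of its active in-neighbors reaches its threshold. Removing nodes leaves the other weights unchanged.

We use the equivalent live-edge description (Kempe et al. 2003; Chen et al. 2013). Each node $v$ independently *picks* at most one in-neighbor, choosing $u$ with probability $w(u,v)$. A node is active at time $d$ exactly when its chain of picks reaches $S$ within $d$ steps.

We describe networks in the direction of the picks. An *arc* $v\to u$ has weight $w(u,v)$, so the only constraint is that the arcs leaving a node have total weight at most 1. The weight of a walk is the product of its arc weights. A *trace* is a simple path of arcs that ends at a source and contains no other source. Its weight is the probability that all its arcs are picked. For distinct traces with the same first node, these events are disjoint.

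The *benefit* $h(A)$ is the expected decrease in the number of nodes active at time $d$ when $A$ is removed. Thus

$$h(A)=\text{total weight of the traces that have at most } d \text{ arcs and meet } A. \tag{1}$$

### 2.2 Problem definition

**Definition 1** (MMR; Pham et al. 2018) The input is an LT network, a source set $S$, a deadline $d\ge2$, node costs $c(v)\in[0,\infty]$ and a budget $L>0$. The task is to maximize $h(A)$ over sets $A$ of non-source nodes with $c(A)\le L$. The optimum is denoted by $\mathrm{OPT}$.

Taking $d=n$ removes the deadline.

**Definition 2** For $\beta\ge1$ and $0\le\delta\le1/2$, a *$(\beta,\delta)$-solution* is a set $A$ with $c(A)\le\beta L$ and $h(A)\ge(1-\delta)\mathrm{OPT}-1$. We write

$$\beta^*=\min\{d,\ \log(1/\delta),\ \log n\}.$$

## 3 Hardness and complexity

**Theorem 1** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\beta(n)$, $d(n)$ and $\delta(n)$ be computable in time polynomial in $n$, with $1\le\beta\le\varepsilon_0\beta^*$ for all large $n$. Suppose that, on every $n$-node MMR instance with one source and deadline $d(n)$, a randomized polynomial-time algorithm finds with probability at least $2/3$ a set $A$ such that*

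$$c(A)\le\beta L\qquad\text{and}\qquad h(A)\ge\mathrm{OPT}-\delta n-1 .$$

*Then NP has randomized quasi-polynomial-time algorithms. If $\beta$ is constant, then $\mathrm{NP}=\mathrm{RP}$.*

Since $\mathrm{OPT}\le n$, the theorem applies to algorithms that find $(\beta,\delta)$-solutions. The reduction is deterministic, so a deterministic algorithm would give the corresponding deterministic conclusions.

We first prove hardness for a random walk that writes bits, where only runs that write an accepted word count (Sects. 3.1–3.3). We then reduce acceptance to the equality of two labels (Sect. 3.4), and test this equality inside an LT network (Sect. 3.5).

### 3.1 An intermediate problem

**Definition 3** An *automaton* consists of:

- a finite state set $Q$ with a start state $q_0$;
- probabilities $P(q,\alpha,q')$ of moving from $q$ to $q'$ while writing the bit $\alpha$, where $\sum_{\alpha,q'}P(q,\alpha,q')\le1$;
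- costs $c(q)\in(0,\infty]$, where $c(q_0)=\infty$ and the finite costs sum to 1;
- a set $\mathcal W\subseteq\{0,1\}^\ell$ of *accepted words*.

An *accepted run* is a sequence of $\ell$ transitions of positive probability that starts at $q_0$ and writes a word of $\mathcal W$. For $B\subseteq Q$, let $\mathrm{esc}(B)$ be the total probability of the accepted runs that avoid $B$.

One can compute $\mathrm{esc}(B)$ in time polynomial in $2^\ell$ and the size of the automaton.

**Proposition 1** *There is an integer $C_3$ such that, given $\varphi$ and an integer $\Lambda\ge C_3$, one can construct an automaton with $\ell\le\Lambda$ and the following properties.*

1. *If $\varphi$ is satisfiable, then some $B$ with $c(B)\le C_3/\Lambda$ has $\mathrm{esc}(B)=0$.*
2. *Otherwise, every $B$ with $c(B)\le2^{-10}$ has $\mathrm{esc}(B)\ge2^{-C_3\Lambda}$.*

*The construction takes time $2^{C_3\Lambda+(\log N)^{C_3}}$. For fixed $\Lambda$ it takes polynomial time.*

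We assume throughout that $N$ is large. We start from the following consequence of the PCP theorem and parallel repetition.

**Proposition 2** (Arora et al. 1998; Raz 1998; Feige 1998) *There is an integer $C_1$ such that, for $0<\eta\le1/2$, a formula $\varphi$ can be transformed in time $N^{O(\log(1/\eta))}$ into a biregular bipartite graph with sides $X,Y$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. The degrees and $|\Sigma|$ are at most $\eta^{-C_1}$. If $\varphi$ is satisfiable, some labeling $z$ has $\pi_e(z(x))=z(y)$ for every edge $e=(x,y)$. Otherwise, every labeling satisfies this equation on at most an $\eta$ fraction of the edges.*

### 3.2 A large automaton with short words

Let $\mu$ be the distribution on $\{0,1\}^\Sigma$ whose coordinates are independent and equal 1 with probability $3/4$. Let $\lambda$ give the pairs $(1,1),(1,0),(0,1)$ probabilities $1/2,1/4,1/4$.

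For $D\subseteq\Sigma$, define a distribution $\lambda_D$ on pairs of vectors $(b,b')$, independently over coordinates. For $a\notin D$, draw $(b_a,b'_a)$ from $\lambda$. For $a\in D$, draw the two bits independently, each with mean $3/4$. Both marginals are $\mu$, and outside $D$ the two bits are never both 0. Put

$$\Theta_F(D)=\mathbb E_{(b,b')\sim\lambda_D}[F(b)F(b')].$$

**Lemma 1** *Let $r\ge1$, and let $F:\{0,1\}^\Sigma\to[0,1]$ satisfy $\mathbb E_\mu F\ge e^{-r}$. There is a random set $U\subseteq\Sigma$, always of size at most $32r$, such that*

$$\Theta_F(D)\ge e^{-44r}\Pr[U\subseteq D]^3\qquad\text{for every }D\subseteq\Sigma .$$

The proof is in the Appendix.

**Lemma 2** *There is an integer $C_2$ such that, for each positive multiple $r$ of 4, one can construct in time $2^{r^{C_2}}N^{C_2\log r}$ an automaton with $\ell\le C_2r$ and the following properties. All accepted runs end in one state, which has infinite cost and no outgoing transition. If $\varphi$ is satisfiable, a set of cost $1/r$ meets every accepted run. Otherwise, $c(B)\le2^{-7}$ implies $\mathrm{esc}(B)\ge2^{-C_2r}$.*

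*Proof* Apply Proposition 2 with $\eta=(64r)^{-2}$. Take a family $\mathcal T$ of subsets of $\Sigma$ such that, for all disjoint $U,U'$ of size at most $32r$, some $T\in\mathcal T$ contains $U$ and avoids $U'$. A uniform subset works for a given pair with probability at least $2^{-64r}$, and there are at most $3^{|\Sigma|}$ pairs. Greedy selection therefore gives $|\mathcal T|=O(2^{64r}|\Sigma|)=2^{O(r)}$.

**Construction** We describe the automaton as a program. A state records the position in the program and the data currently remembered. To *guess* an item is to write a fixed number of fair coins and take the item that they name. The run dies if they name none. All other transitions write 0.

For a vertex $v\in X\cup Y$ and a vector $b\in\{0,1\}^\Sigma$, the procedure $\mathsf{Block}(v,b)$ has three parts.

(a) Guess a set $I\subseteq[r]$ of size $3r/4$ by its indicator vector. Draw $f:\Sigma\to[r]$ with independent values, where $f(a)$ is uniform in $I$ if $b_a=1$ and uniform in $[r]\setminus I$ otherwise. Forget all data except $v$ and $f$.

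(b) For $j=1,\dots,r$, write a fair coin. If it is 1, pass through the *checkpoint* $(v,f,j)$. Otherwise pass through an ordinary state. The coins are not remembered.

(c) Guess $I$ again, and set $b_a=1$ exactly when $f(a)\in I$.

The main program is as follows.

1. Draw $x\in X$ uniformly and $b\sim\mu$. Run $\mathsf{Block}(x,b)$.
2. Guess the index of an edge $e$ at $x$, and a set $T\in\mathcal T$. Replace $b$ by $b'$, drawn from $\lambda_{\pi_e^{-1}(T)}$ conditioned on $b$. Run $\mathsf{Block}(x,b)$.
3. Guess the index of an edge $(x,y)$ at $x$. Draw a new $b\sim\mu$. Run $\mathsf{Block}(y,b)$.
4. Guess $T\in\mathcal T$. Replace $b$ by $b'$, drawn from $\lambda_{\Sigma\setminus T}$ conditioned on $b$. Run $\mathsf{Block}(y,b)$, and move to the final state.

A word is accepted if the three $r$-bit strings within each call of $\mathsf{Block}$ agree, the two edge indices agree, and the two guesses of $T$ agree. In an accepted run, each call thus returns the vector that it received. All complete runs have the same length $O(r)$.

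Each of the four calls has its own checkpoints, which share a total cost of $1/4$ equally. All other states have infinite cost. Since $|\Sigma|=r^{O(1)}$, the time bound holds.

(→) Let $z$ satisfy every edge, and let $B$ consist of the checkpoints $(v,f,f(z(v)))$. Then $c(B)=1/r$.

Consider an accepted run. If $z(y)\notin T$, then $z(x)\notin\pi_e^{-1}(T)$, so one of the first two calls receives a vector with $b_{z(x)}=1$. If $z(y)\in T$, one of the last two receives a vector with $b_{z(y)}=1$. In that call $f(z(v))\in I$, so the run meets $B$.

(←) Let $\varphi$ be unsatisfiable and $c(B)\le2^{-7}$. Let $R_v(f)$ be the set of $j$ for which either of the two checkpoints $(v,f,j)$ is in $B$. On each side of the graph, the average of $|R_v(f)|/r$ over uniform $v$ and $f$ is at most $4c(B)\le1/32$. Call $v$ *light* if $|R_v(f)|\le r/4$ for at least half of all $f$. By Markov's inequality, at least $3/4$ of each side is light.

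Let $F_v(b)$ be the probability that $I\cap R_v(f)=\emptyset$, where $I$ is a uniform set of size $3r/4$ and $f$ is drawn as in (a). A call $\mathsf{Block}(v,b)$ writes three equal strings and avoids $B$ with probability at least $2^{-3r}F_v(b)$. The other guesses use $O(r)$ coins. Hence, for uniform $e=(x,y)$ and $T$,

$$\mathrm{esc}(B)\ge2^{-O(r)}\,\mathbb E_{e,T}\big[\Theta_{F_x}(\pi_e^{-1}(T))\,\Theta_{F_y}(\Sigma\setminus T)\big]. \tag{2}$$

When $b\sim\mu$, the map $f$ is uniform and independent of $I$. So every light $v$ has $\mathbb E_\mu F_v\ge2^{-r-1}\ge e^{-r}$. Draw the sets $U_v$ of Lemma 1 independently for the light vertices.

At least half of the edges have two light ends. Label each light $v$ with a uniform element of $U_v$, if there is one. By Proposition 2, the probability that a uniform edge has light ends and $\pi_e(U_x)\cap U_y\neq\emptyset$ is at most $(32r)^2\eta=1/4$.

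Thus, with probability at least $1/4$, both ends are light and some $T\in\mathcal T$ satisfies $U_x\subseteq\pi_e^{-1}(T)$ and $U_y\subseteq\Sigma\setminus T$. By independence of $U_x$ and $U_y$, Lemma 1 and Jensen's inequality, the expectation in (2) is at least

$$e^{-88r}(4|\mathcal T|)^{-3}=2^{-O(r)}.\qquad\square$$

### 3.3 Reducing the number of states

Lemma 2 has the right relation between gap and probability, but too many states. We will multiply its gap by a much larger number $t$, while multiplying its word length by only $O(t)$. This needs a hitting set instance with sets of size $O(t)$, gap $\Omega(t)$, and few elements.

**Lemma 3** *For every integer $C$ there is an integer $k$ with the following property. Given $\varphi$ and powers of two $s\ge6^4$ and $2\le t\le s^C$, one can construct a set $\mathcal V$ with $\log|\mathcal V|=O((s+\log N)\log s)$ and define a family $\mathcal F\subseteq\mathcal V^{kt}$ such that:*

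1. *If $\varphi$ is satisfiable, some set of $|\mathcal V|/t$ elements meets every tuple of $\mathcal F$.*
2. *Otherwise, every set of at most $|\mathcal V|/8$ elements misses some tuple of $\mathcal F$.*

*Constructing $\mathcal V$ and testing membership in $\mathcal F$ take time $2^{O((s+\log N)\log s)}$.*

*Proof* Apply Proposition 2 with $\eta=s^{-C-3}$, and put $k=4C_1(C+3)+1$.

**Construction** Call the elements of $[s]\times\mathbb Z_t$ *cells*. Encode labels and cells as binary vectors, and let $\Psi$ be the family of all affine maps over $\mathbb F_2$ from labels to cells. Its values are uniform and pairwise independent, and $\log|\Psi|=O(\log^2s)$.

Let $\mathcal V=Y\times\Psi\times\mathbb Z_t^s$. The element $(y,\psi,\xi)$ *covers* the cells $(i,\xi_i)$ for $i\in[s]$. It covers a label $a$ *at $y$* if it covers the cell $\psi(a)$. A tuple belongs to $\mathcal F$ if there is $x\in X$ such that, for every $a\in\Sigma$, some member covers $\pi_e(a)$ at $y$ for some edge $e=(x,y)$.

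(→) Given a satisfying labeling $z$, take all $(y,\psi,\xi)$ that cover $z(y)$ at $y$. They form a $1/t$ fraction of $\mathcal V$. Taking $a=z(x)$ shows that they meet every tuple.

(←) Let $\varphi$ be unsatisfiable, let $|B|\le|\mathcal V|/8$, and put $\rho=s^{-1/2}$. Call $(y,\psi)$ *light* if at most half of its $t^s$ elements lie in $B$. At least $3/4$ of the pairs are light.

Fix a light pair. Let $D(\xi)$ be the Hamming distance from $\xi$ to $\{\xi':(y,\psi,\xi')\notin B\}$. For uniform $\xi$, the Efron–Stein inequality gives $\operatorname{Var}D\le s/2$. Since $\Pr[D=0]\ge1/2$, we get $\mathbb ED\le\sqrt s$.

The $t$ shifts $\xi+(j,\dots,j)$ cover all cells, and for some $\xi$ their distances sum to at most $t\sqrt s$. Replace each shift by a nearest point outside $B$. We obtain $t$ elements outside $B$ that cover all cells except a set $Z_{y,\psi}$ of density at most $\rho$. For pairs that are not light, put $Z_{y,\psi}=\emptyset$.

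Define

$$J_y=\{a:\Pr_\psi[\psi(a)\in Z_{y,\psi}]>2\rho\}.$$

The number of labels of $J_y$ mapped to a given cell has mean $|J_y|/(st)$ and variance at most $|J_y|/(st)$. Its expected absolute deviations, summed over the $st$ cells, are therefore at most $\sqrt{st|J_y|}$. Hence

$$2\rho|J_y|\le\rho|J_y|+\sqrt{st|J_y|},$$

which gives $|J_y|\le s^2t$.

For $x\in X$, let $\phi(x)=\max_a\Pr_{e=(x,y)}[\pi_e(a)\in J_y]$. Label $x$ with a maximizer and $y$ with a uniform element of $J_y$, if there is one. Proposition 2 gives $\mathbb E\phi\le\eta s^2t\le\rho/4$. So $\phi(x)\le\rho$ for at least $3/4$ of $X$. Also, for at least half of the vertices $x$, at least half of the choices of $e=(x,y)$ and $\psi$ give a light pair. Fix $x$ with both properties.

Choose $(e,\psi)$ at $x$ uniformly, conditioned on $(y,\psi)$ being light. For each label $a$,

$$\Pr[\psi(\pi_e(a))\in Z_{y,\psi}]\le2(\rho+2\rho)\le s^{-1/4}.$$

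Make $k$ independent choices, and take the $t$ elements found for each. The expected number of labels left uncovered is at most $|\Sigma|s^{-k/4}<1$. Some outcome is therefore a tuple of $\mathcal F$ that misses $B$. □

*Proof of Proposition 1* By taking $C_3$ large, we may assume that $\Lambda$ exceeds any given constant. If $\Lambda<(\log N)^{2C_2+2}$, use Lemma 2 with the largest multiple $r$ of 4 such that $C_2r\le\Lambda$. This also gives polynomial time for fixed $\Lambda$.

Otherwise, let $r$ be the largest power of 4 with $r^{C_2+1}\le\Lambda$, and let $s=\sqrt r$. Then $s\ge(\log N)/2$ and $\Lambda\le s^{4C_2+4}$. Apply Lemma 3 with $C=4C_2+4$ and with the largest power of two $t$ such that

$$kt(C_2+1)r\le\Lambda .$$

We have $t\ge2$, $tr=\Omega(\Lambda)$ and $\log|\mathcal V|=O(s\log s)\le r$.

For each element of $\mathcal V$, take a copy of the automaton of Lemma 2 and divide its costs by $|\mathcal V|$. From a new start state, guess an element of $\mathcal V$ with $r$ coins and enter its copy. Identify the final state of every copy with the new start state. A run now proceeds in rounds, and the states do not count the rounds. Accept a word if it consists of $kt$ rounds, the guessed elements form a tuple of $\mathcal F$, and each copy visited writes one of its accepted words. The word length is at most $\Lambda$, and the construction takes time $2^{O(\Lambda)}$.

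If $\varphi$ is satisfiable, take the set from Lemma 2 in each copy indexed by the set from Lemma 3. This meets every accepted run and costs $1/(tr)=O(1/\Lambda)$.

Otherwise, let $c(B)\le2^{-10}$. In at most $1/8$ of the copies does $B$ have unscaled cost above $2^{-7}$. Some tuple of $\mathcal F$ avoids these copies, so

$$\mathrm{esc}(B)\ge(2^{-r}2^{-C_2r})^{kt}\ge2^{-\Lambda}.\qquad\square$$

### 3.4 Recording the word in a group

We store the word written so far as a group element. Large girth lets us recover the word. Expansion prevents a blocker from exploiting the stored element.

We use the following theorem of Lubotzky et al. (1988). Let $p,p'\equiv1\pmod 4$ be primes, with $p'$ sufficiently large and $p$ a square modulo $p'$. Then $\mathrm{PSL}_2(p')$ has an explicit $(p+1)$-regular Cayley graph of girth at least $2\log_pp'$, whose adjacency operator has norm at most $2\sqrt p$ on functions of mean zero.

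Take $p=2017$ and a prime $p'\equiv1\pmod{4p}$ in $(p^{3\Lambda},2p^{3\Lambda}]$. Such a prime exists for $\Lambda\ge C_3$, after enlarging $C_3$ if necessary. We obtain a group $\Gamma$ of size $2^{O(\Lambda)}$ whose Cayley graph has girth above $6\Lambda$.

Fix two distinct generators $a_0,a_1$. Let $M$ consist of the generators other than $a_0^{\pm1},a_1^{\pm1}$. On functions of mean zero, averaging over $M$ has norm at most $(2\sqrt p+4)/(p-3)<1/20$.

A *track* of length $j$ is a word $a_{\alpha_1}g_1\cdots a_{\alpha_j}g_j$ with $\alpha_i\in\{0,1\}$ and $g_i\in M$. Tracks are non-backtracking walks in the Cayley graph. Therefore:

$$\text{distinct tracks of total length at most }3\Lambda\text{ have distinct products.} \tag{3}$$

Take the automaton of Proposition 1. Let $\Omega$ be the set of products of the tracks of length $\ell$ with $\alpha_1\cdots\alpha_\ell\in\mathcal W$.

**Construction** Let $\kappa\le1/2$ be a positive constant, chosen later. The *core* has node set $Q\times\Gamma$, and $(q,\gamma)$ costs $c(q)/|\Gamma|$. This node has two kinds of arcs:

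- a *core arc* to $(q',\gamma a_\alpha g)$ of weight $\kappa P(q,\alpha,q')/|M|$, for each transition and each $g\in M$;
- an *exit arc* with label $\gamma\omega^{-1}$ and weight $1/(2|\Gamma|)$, for each $\omega\in\Omega$.

The heads of the exit arcs are specified later. A *passage* starts at some $(q_0,\gamma)$, follows core arcs, and ends with an exit arc. It is *matched* if the exit label is $\gamma$. For a set $A$ of core nodes of finite cost, define

$$\bar A=\{q:\ A\text{ contains more than half of }\{q\}\times\Gamma\}.$$

Then $c(\bar A)\le2c(A)$.

**Lemma 4** *The core has the following properties.*

1. *Every walk of at most $2\Lambda$ core arcs is simple.*
2. *If $\varphi$ is satisfiable, a set $A^*$ of cost at most $C_3/\Lambda$ meets every matched passage with at most $2\Lambda$ core arcs.*
3. *For every $A$ of finite cost, the matched passages with $\ell$ core arcs that avoid $A$ have total weight at least $\frac12(\kappa/4)^\Lambda\,\mathrm{esc}(\bar A)$.*

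*Proof* Part 1 follows from (3), by comparison with the empty track.

The track of a matched passage has its product in $\Omega$. If it has length at most $2\Lambda$, then (3) shows that it has length $\ell$ and spells an accepted word. So part 2 holds with $A^*=B\times\Gamma$, where $B$ comes from Proposition 1.

For part 3 we use an expander walk estimate, as in Alon et al. (1995). Fix an accepted run $q_0,\dots,q_\ell$ that avoids $\bar A$ and writes $\alpha_1\cdots\alpha_\ell$. Choose $\gamma_0\in\Gamma$ and $g_1,\dots,g_\ell\in M$ independently and uniformly. Put $\gamma_i=\gamma_{i-1}a_{\alpha_i}g_i$ and

$$u_i(\gamma)=|\Gamma|\cdot\Pr[\gamma_i=\gamma\text{ and }(q_j,\gamma_j)\notin A\text{ for all }j\le i].$$

Means and $L^2$ norms refer to the uniform measure on $\Gamma$. We have $u_0=1$.

Suppose that $\|u_{i-1}\|\le5\,\mathbb Eu_{i-1}$. Translation by $a_{\alpha_i}$ followed by averaging over $M$ turns $u_{i-1}$ into the constant $\mathbb Eu_{i-1}$ plus an error of norm at most $\frac14\mathbb Eu_{i-1}$. We obtain $u_i$ by restricting this function to a set of density at least $1/2$. Thus

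$$\mathbb Eu_i\ge\tfrac14\mathbb Eu_{i-1},\qquad\|u_i\|\le\tfrac54\mathbb Eu_{i-1}\le5\,\mathbb Eu_i .$$

By induction, the walk avoids $A$ with probability at least $4^{-\ell}$.

Each such walk has an exit arc labeled $\gamma_0$. Summing over the $|\Gamma|$ starting points and over the runs gives weight at least $\frac12(\kappa/4)^\ell\,\mathrm{esc}(\bar A)$, and $\ell\le\Lambda$. □

### 3.5 An equality test

A trace cannot visit a node twice. We use this to discard passages that are not matched.

**Construction** The *tester* of depth $m$ consists of the source and all binary strings of length at most $m$. The empty string is the *root*, and the strings of length $m$ are the *leaves*. For a nonempty string $x$, let $\tilde x$ be $x$ with its last bit flipped. The arcs, each of weight $1/3$, are:

- $x\to x0$ and $x\to x1$, for $|x|<m$;
- $x0\to\tilde x$ and $x1\to\tilde x$, for $1\le|x|<m$;
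- an arc from each string of length 1 to the source.

**Lemma 5** *Let $i,j$ be leaves. If $i\ne j$, every path in the tester from the root to $i$ meets every path in the tester from $\tilde j$ to the source. If $i=j$, there are two disjoint such paths with $m$ arcs each.*

*Proof* For a nonempty string $x$, let $T_x$ be the set of strings that extend $x$, including $x$ itself. Every arc entering $T_x$ ends at $x$. So a path from the root to $i$ visits every prefix of $i$.

Every arc leaving $T_x\setminus\{x\}$ ends at $\tilde x$. If $x$ is a nonempty proper prefix of $j$, this set contains $\tilde j$. So a path from $\tilde j$ to the source visits $\tilde x$ for every nonempty prefix $x$ of $j$.

If $i\neq j$, let $x$ be the shortest prefix of $j$ that is not a prefix of $i$. Then $\tilde x$ is a prefix of $i$, and it lies on both paths.

If $i=j$, descend through the prefixes $x$ of $i$, and ascend through the strings $\tilde x$. □

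### 3.6 Proof of Theorem 1

Given $\varphi$, set

$$n=2^{\lceil\log N\rceil^{C_3+1}},\qquad\Lambda=\lceil2^{11}C_3\,\beta(n)\rceil,\qquad L=C_3/\Lambda .$$

Then $\beta L\le2^{-11}$.

**Construction** Take the core and a tester of depth $m=\lceil\log|\Gamma|\rceil$. Identify $\Gamma$ with a set of leaves.

- Give each leaf $\gamma\in\Gamma$ an *entry arc* to $(q_0,\gamma)$, of weight $\kappa^{2\Lambda}$.
- Let every exit arc labeled $\gamma$ end at the leaf $\tilde\gamma$.
- Let $n_0$ be the number of nodes so far. Add $n-n_0$ *followers*, each with one arc of weight 1 to the root. We check below that $n_0\le n/2$.

All nodes outside the core have infinite cost. The arcs leaving any node have total weight at most 1, so this is an LT network.

Consider the traces that start at the root and have at most $d-1$ arcs. Let $H$ be the weight of those that meet the core, and $h_0(A)$ the weight of those that meet $A$. By (1), every $A$ of finite cost satisfies

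$$(n-n_0)h_0(A)\le h(A)\le(n-n_0)h_0(A)+n_0 . \tag{4}$$

Suppose that $\varphi$ is satisfiable, and consider a trace from the root that meets the core and avoids $A^*$. If it uses only one entry arc, its passage is matched by Lemma 5. That passage then has more than $2\Lambda$ core arcs by Lemma 4. The probability that some entry arc is picked and followed by such a path is at most $|\Gamma|\kappa^{4\Lambda}$. The probability that two entry arcs are picked is at most $|\Gamma|^2\kappa^{4\Lambda}$. Hence

$$H-h_0(A^*)\le2|\Gamma|^2\kappa^{4\Lambda}. \tag{5}$$

Next, suppose that $d\ge2m+\Lambda+3$, and let $A$ be a set of finite cost with $\mathrm{esc}(\bar A)\ge2^{-C_3\Lambda}$. Each passage in part 3 of Lemma 4 extends, by Lemma 5, to a trace from the root with at most $d-1$ arcs. Hence

$$H-h_0(A)\ge9^{-m}\kappa^{2\Lambda}\cdot\tfrac12(\kappa/4)^\Lambda\,2^{-C_3\Lambda}. \tag{6}$$

**Choice of constants** There is an integer $C_4$, independent of $\kappa$, such that the right side of (5) is at most $2^{C_4\Lambda}\kappa^{4\Lambda}$ and that of (6) is at least $2^{-C_4\Lambda}\kappa^{3\Lambda}$. Put

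$$\kappa=2^{-2C_4-1},\qquad\theta=\tfrac12\,2^{-C_4\Lambda}\kappa^{3\Lambda}.$$

The right side of (5) is now at most $\theta$, and that of (6) is at least $2\theta$.

For an absolute constant $C_5$,

$$2m+\Lambda+3\le C_5\Lambda,\qquad8/\theta\le2^{C_5\Lambda},\qquad n_0\le2^{C_5\Lambda+(\log N)^{C_3}}.$$

Set $\varepsilon_0=1/(2^{14}C_3C_5)$. Then $C_5\Lambda\le\beta^*/4$, and therefore

$$d\ge2m+\Lambda+3,\qquad\delta\le\theta/8,\qquad n_0\le\theta n/8 . \tag{7}$$

**Deciding satisfiability** Run the assumed algorithm to obtain $A$. Accept $\varphi$ if $c(A)\le2^{-11}$ and $\mathrm{esc}(\bar A)<2^{-C_3\Lambda}$.

An unsatisfiable formula is never accepted, by Proposition 1 and $c(\bar A)\le2c(A)$.

Suppose that $\varphi$ is satisfiable, the algorithm succeeds, and $\mathrm{esc}(\bar A)\ge2^{-C_3\Lambda}$. Since $c(A^*)\le L$, inequalities (4)–(7) give

$$\mathrm{OPT}-h(A)\ge(n-n_0)\theta-n_0\ge\tfrac38\theta n>\delta n+1 ,$$

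a contradiction. So a satisfiable formula is accepted whenever the algorithm succeeds.

The procedure takes time polynomial in $n$, which is quasi-polynomial in $N$. If $\beta$ is constant, then $\Lambda$ and $\theta$ are constant and $n_0$ is polynomial in $N$. We can then take $n=N+\lceil8n_0/\theta\rceil$, and the procedure takes polynomial time. □

**Corollary 1** *Consider an LT network with node costs, one source and no deadline, together with a target $\tau$. Unless NP has randomized quasi-polynomial-time algorithms, no randomized polynomial-time algorithm finds a set of benefit at least $\tau-1$ whose cost is within a factor $o(\log n)$ of the cheapest set of benefit at least $\tau$.*

*Proof* Given an MMR instance with $d=n$, run such an algorithm for $\tau=0,1,\dots,n$, repeating runs to reduce the error probability. Let $\beta=\lfloor\frac12\varepsilon_0\log n\rfloor$. For large $n$, the output for $\tau=\lfloor\mathrm{OPT}\rfloor$ has cost at most $\beta L$ and benefit at least $\mathrm{OPT}-2$. Estimate the benefits within 1 by sampling, and return the best output of cost at most $\beta L$. Now apply Theorem 1 with $\delta=1/\lceil\sqrt n\,\rceil$. □

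## 4 Approximation algorithms

The matching upper bound follows from known covering algorithms.

**Theorem 2** *For $n\ge2$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a $(\beta,\delta)$-solution of MMR with*

$$\beta=\min\{d,\ 1+\ln(1/\delta),\ 1+\ln(2n)\}=O(\beta^*).$$

*Proof* Sample all picks $16n^3$ times, and let $\hat h$ be the average benefit over the samples. By Hoeffding's inequality and a union bound, $|\hat h(A)-h(A)|\le1/4$ for all $A$ with probability at least $2/3$. Let $\hat O$ be the maximum of $\hat h$ within budget $L$.

The function $\hat h$ is a coverage function. Its elements are the sampled traces with at most $d$ arcs. They have equal weight, and each is covered by at most $d$ removable nodes.

When each element lies in at most $d$ sets, the minimum cost of covering a prescribed number of elements can be approximated within a factor $d$ (Bar-Yehuda 2001; Gandhi et al. 2004). Trying every prescribed number gives a set with $c(A)\le dL$ and $\hat h(A)\ge\hat O$. This set has $h(A)\ge\mathrm{OPT}-1/2$.

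For the other two bounds, put $\delta'=\max\{\delta,1/(2n)\}$. Take all removable nodes of cost 0, and discard those of cost above $L$. Repeatedly add the node with the largest gain per unit cost, until the cost reaches $L\ln(1/\delta')$ or no gain remains. While the deficit $\hat O-\hat h(A)$ is positive, submodularity shows that adding $v$ multiplies it by at most $1-c(v)/L$. At the end, $c(A)\le(1+\ln(1/\delta'))L$ and

$$h(A)\ge(1-\delta')\mathrm{OPT}-\tfrac12\ge(1-\delta)\mathrm{OPT}-1.\qquad\square$$

## 5 Seed selection

Let $\sigma(S)$ be the expected number of nodes eventually activated by a seed set $S$. With $O(k\log n)$ seeds, the greedy algorithm comes within 1 of the spread of the best $k$ seeds (Goyal et al. 2013). The core of Sect. 3.4 shows that this is also optimal. Here every node has unit cost and may be chosen.

**Theorem 3** *There is a constant $\varepsilon_1>0$ such that, unless NP has randomized quasi-polynomial-time algorithms, no randomized polynomial-time algorithm does the following. Given a directed LT network and an integer $k$, it finds a set $S$ with $|S|\le\varepsilon_1k\log n$ and $\sigma(S)\ge\max_{|S'|\le k}\sigma(S')-\sqrt n$.*

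*Proof* Take the core with $\Lambda=\lceil\log N\rceil^{C_3}$, and put $R=\Lambda|Q||\Gamma|=2^{O(\Lambda)}$.

**Construction** In place of the tester, use one *marker* for each $\gamma\in\Gamma$. It receives the exit arcs labeled $\gamma$, and it has an arc of weight $\kappa^{2\Lambda}$ to $(q_0,\gamma)$. Add a sink, and let every marker and core node send its unused weight to the sink.

Replace each core node $v$ of finite cost by $\lceil c(v)R\rceil$ copies. Replace every other core node, and every marker, by $R$ copies. Each copy inherits the outgoing arcs, and each arc is divided evenly among the copies of its head. Let $n_0$ be the resulting number of nodes.

Finally, add $Z$ followers, each of which picks a uniform marker copy. A follower is activated exactly when its chain of picks contains a seed. Put $k=(C_3+2)R/\Lambda$.

(→) Let $\varphi$ be satisfiable. Let $S^*$ consist of the sink and all copies of nodes of $A^*$. Then $|S^*|\le k$.

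A follower's chain enters the core with probability $\kappa^{2\Lambda}$, and otherwise goes to the sink. Having entered, it takes at least $2\Lambda$ core arcs with probability at most $\kappa^{2\Lambda}$. If it takes fewer, it repeats no core node and reaches the sink or a marker copy. If that copy is the starting one, the passage is matched and has met $S^*$. Any other marker copy picks the sink with probability $1-\kappa^{2\Lambda}$. So a follower stays inactive with probability at most $2\kappa^{4\Lambda}$.

(←) Let $|S|\le2^{-12}R$. Let $A$ be the set of core nodes with more than half of their copies in $S$. It contains no node of infinite cost, and $c(A)\le2|S|/R\le2^{-11}$. Suppose that $\mathrm{esc}(\bar A)\ge2^{-C_3\Lambda}$.

A follower outside $S$ stays inactive if it picks an unseeded marker copy, follows a matched passage through unseeded copies, and returns to the same marker copy. By Lemma 4, this has probability at least

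$$\frac1{2|\Gamma|}\cdot\kappa^{2\Lambda}\cdot2^{-\Lambda-1}\cdot\frac1R\cdot\frac12\Big(\frac\kappa4\Big)^{\Lambda}2^{-C_3\Lambda}=2^{-O(\Lambda)}\kappa^{3\Lambda},$$

where the implied constant does not depend on $\kappa$.

As in Sect. 3.6, choose $\kappa$ and $\theta=2^{-O(\Lambda)}$ so that the first bound is at most $\theta$ and the second is at least $2\theta$. For satisfiable $\varphi$, the supposition on $\mathrm{esc}(\bar A)$ would give

$$\sigma(S^*)-\sigma(S)\ge2\theta(Z-R)-\theta Z-n_0 .$$

This exceeds $\sqrt n$ for a suitable $Z=2^{O(\Lambda)}$.

Since $\log n=O(\Lambda)$, we have $\varepsilon_1k\log n\le2^{-12}R$ for a small constant $\varepsilon_1$. A successful output $S$ therefore has $\mathrm{esc}(\bar A)<2^{-C_3\Lambda}$ when $\varphi$ is satisfiable. By Proposition 1, this inequality fails when $\varphi$ is unsatisfiable. Computing $\mathrm{esc}(\bar A)$ thus decides $\varphi$ in quasi-polynomial time. □

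## 6 Conclusion

Unless NP has randomized quasi-polynomial-time algorithms, the budget overhead for MMR with general node costs is $\Theta(\min\{d,\log(1/\delta),\log n\})$, and the overhead for LT seed selection is $\Theta(\log n)$.

The lower bound for MMR uses directed cycles and nodes that are too expensive to remove. It does not settle acyclic networks or unit removal costs. It also measures the loss additively, so it leaves open the overhead needed to approximate the number of remaining active nodes within a constant factor.

## Appendix

*Proof of Lemma 1* Let $\nu(b)=F(b)\mu(b)/\mathbb E_\mu F$. Since $F\le1$, the relative entropy in natural logarithms satisfies $\mathrm{KL}(\nu\|\mu)\le r$.

Order $\Sigma$. We generate two vectors $b,b'$, a vector of pairs $W$, and a set $U_0$, one coordinate at a time. At coordinate $a$, let $p_a$ be the conditional probability under $\nu$ of a 1, given the coordinates of $b$ generated so far. Define $p'_a$ in the same way from $b'$.

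- If $p_a+p'_a\ge1$, let $(b_a,b'_a)$ equal $(1,1),(1,0),(0,1)$ with probabilities $p_a+p'_a-1$, $1-p'_a$, $1-p_a$. Set $W_a=(b_a,b'_a)$.
- Otherwise, put $a$ into $U_0$. Draw $b_a$ and $b'_a$ independently with means $p_a$ and $p'_a$, and draw $W_a\sim\lambda$ independently.

Both $b$ and $b'$ have law $\nu$. Put

$$\Delta_a=(p_a-\tfrac34)^2+(p'_a-\tfrac34)^2 .$$

The chain rule and Pinsker's inequality give $\mathbb E\sum_a\Delta_a\le r$. If $a\in U_0$, then $\Delta_a>1/8$. Hence $\mathbb E|U_0|\le8r$.

Condition on everything generated before $a$. In the second case, $W_a$ has law $\lambda$. In the first case, its relative entropy from $\lambda$ is at most its $\chi^2$ divergence, which is

$$2(p_a+p'_a-\tfrac32)^2+4(p_a-\tfrac34)^2+4(p'_a-\tfrac34)^2\le8\Delta_a .$$

By the chain rule and convexity, the law of $W$ has relative entropy at most $8r$ from the product measure $\lambda^\Sigma$.

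Let $\varrho$ be the density of this law with respect to $\lambda^\Sigma$. The negative part of $\ln\varrho(W)$ has expectation at most $1/e$, so its positive part has expectation at most $9r$. By Markov's inequality, the event

$$\mathcal G=\{|U_0|\le32r\ \text{ and }\ \varrho(W)\le e^{36r}\}$$

has probability at least $1/2$. Let $U$ have the law of $U_0$ conditioned on $\mathcal G$.

Fix $D$, and put $\zeta=\Pr[\mathcal G\text{ and }U_0\subseteq D]$. Then $\zeta\ge\frac12\Pr[U\subseteq D]$. Let $F_D$ be the average of $F$, under $\mu$, over the coordinates in $D$. Since $F_D$ does not depend on those coordinates,

$$\nu\big\{F_D<\tfrac\zeta4\mathbb E_\mu F\big\}=\frac{\mathbb E_\mu\big[F_D\cdot\mathbf 1\{F_D<\tfrac\zeta4\mathbb E_\mu F\}\big]}{\mathbb E_\mu F}\le\frac\zeta4 .$$

So, with probability at least $\zeta/2$, the event $\mathcal G$ holds, $U_0\subseteq D$, and both $F_D(b)$ and $F_D(b')$ are at least $\zeta e^{-r}/4$. On this event, the two component vectors $W^1,W^2$ of $W$ agree with $b,b'$ outside $D$. Changing measure from $\lambda^\Sigma$ to the law of $W$, we obtain

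$$\Theta_F(D)=\mathbb E_{\lambda^\Sigma}\big[F_D(W^1)F_D(W^2)\big]\ge e^{-36r}\cdot\frac\zeta2\cdot\Big(\frac{\zeta e^{-r}}4\Big)^2\ge\frac{e^{-38r}}{256}\Pr[U\subseteq D]^3 .$$

Since $256<e^{6r}$, the lemma follows. □
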